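# Screening with Hints: How Many Gold Questions Does Truthful Worker Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing payment should make workers use options such as hints as intended, and it should tell high-quality workers from the rest. We determine how many gold standard questions are needed to do both. The result covers every setting with finitely many evaluation states per question, independent questions and risk-neutral workers, and any two convex classes of workers. Among bounded mechanisms that are ex post incentive compatible, the number needed for constant error is $\Theta(1/S)$. Here $S$ is the value of a convex program about a single question, and the constants are absolute. One explicit mechanism attains this bound: an integral of multiplicative mechanisms with complex multipliers. For two nearby workers in the interior of the set of worker behaviours, we find the exact leading constant and show that a weaker notion of incentive compatibility does not improve it. Finally, we construct settings with several levels of hints in which every nonnegative sum of ordinary multiplicative mechanisms needs quadratically more questions. No larger gap is possible.

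## 1 Introduction

Crowdsourced labels are only as good as the workers who supply them. One line of research improves labels during collection, by giving workers an extra option and pricing it correctly. Workers may skip a question (Shah and Zhou, 2015), revise an answer (Shah and Zhou, 2016) or open a hint (Han et al., 2018). Payment depends on $G$ gold standard questions whose answers the requester knows.

Han et al. (2018) added a second goal: the same mechanism should detect high-quality workers and pay them more. They supported this goal with experiments. It raises a basic question. *How many gold questions does detection require, if workers must still want to use hints as intended?*

The obvious mechanisms do not answer it. A multiplicative mechanism that forfeits the bonus after one mistake has the right incentives, but a worker with 90% accuracy expects at most a fraction $0.9^G$ of the bonus. A pass mark on the total score separates workers, but it distorts incentives, since a worker who expects to fall short should gamble on unaided answers. Turning each score into a lottery ticket before applying the pass mark restores incentives, at the price of added noise.

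We answer the question for every finite setting, including multiple-choice questions and hints of several levels. Table 1 summarizes the answer in terms of the *screening index* $S$ of Definition 3.

**Table 1.** Gold questions needed to separate two workers with constant error. $H$ is the Hellinger distance.

| Bounded payment rules allowed | Number of questions |
|---|---|
| All rules, ignoring incentives (Le Cam, 1973) | $\Theta(1/H^2)$ |
| Incentive-compatible sums of multiplicative mechanisms | $O(1/S^2)$, tight in some settings |
| **All ex post incentive-compatible mechanisms** | $\Theta(1/S)$ **in every setting** |

The paper makes the following contributions.

- We give an ex post incentive-compatible mechanism with payments in $[0,1]$ that separates two convex classes of workers with $O(1/S)$ questions (Theorem 1). No such mechanism succeeds with fewer than $1/(42S)$ questions (Theorem 2). The constants do not depend on the setting.
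- For nearby workers satisfying an interiority condition, we obtain the exact asymptotic number of questions. This lower bound also holds under the weaker incentive requirement of earlier work (Theorem 3).
- We evaluate these quantities for a threshold model of the hybrid-stage setting. There, the frequency of hint use cannot by itself affect a worker's expected payment (Proposition 3).
- We construct multi-level hint settings in which sums of multiplicative mechanisms need quadratically more questions than the optimum (Theorem 4).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the mechanism and its optimality, Section 5 studies two hint settings, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Literature

### 2.1 Post-Processed Approach

Statistical methods estimate worker quality after labels are collected (Dawid and Skene, 1979; Raykar and Yu, 2012), taking behaviour as fixed. Separating two workers is then an ordinary hypothesis test, governed by Hellinger distance (Le Cam, 1973). For convex classes, near-optimal tests come from convex optimization (Goldenshluger et al., 2015). Canonne et al. (2019) found the corresponding characterization under differential privacy. Theorems 1 and 2 give one under incentive constraints.

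### 2.2 Pre-Processed Approach

Shah and Zhou (2015) proved that a multiplicative mechanism is the only incentive-compatible one satisfying a no-free-lunch axiom in the skip setting. Their Lemma 4 shows that a one-question indifference constraint must hold whatever happens on the other questions. Our Definition 1 is modelled on this fact. Related mechanisms exist for approval voting (Shah et al., 2015), self-correction (Shah and Zhou, 2016) and hints (Han et al., 2018). These papers study uniqueness and payments to spammers, and do not determine the number of questions needed for detection.

Hartline et al. (2023) study bounded scoring rules for effort on many tasks. They note that truncating a sum of scores can destroy properness, and they tune the truncation to their information model.

### 2.3 Worker Quality Control

Deb et al. (2018) screen a strategic forecaster who learns about one event over time. Meir et al. (2026) elicit competence with few audits. Witkowski et al. (2021) select forecasters truthfully with one lottery per event, and we use this lottery idea in Corollary 1 and Theorem 4(A). Frongillo et al. (2021) select forecasters at the optimal rate with a smooth function of total scores, which gives approximate truthfulness. Our mechanism is exactly incentive compatible.

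Some of our tools have precedents in other fields. Imaginary parts of products of complex local terms appear in the Bell inequality of Mermin (1990). Lemma 1 is related to Fourier stability estimates for difference schemes (Thomée, 1965), although we need positivity as well as boundedness. Theorem 4 parallels the advantage of entangled over separable measurements in general probabilistic theories (Arai et al., 2019; Achenbach et al., 2026). Its proof draws on the Fisher information bound of Gill and Massar (2000).

## 3 Problem Setup

### 3.1 General Hint Setting

Each question ends in a state $a$ from a finite set $\Omega$. In the hybrid-stage setting of Han et al., $\Omega=\{\mathbb D_+,\mathbb D_-,\mathbb H_+,\mathbb H_-\}$ records whether the answer was direct or hinted, and whether it was correct.

A *situation* is anything a worker may know about a question at some stage, including the hints she has seen. In each situation she makes a *move*, such as opening a hint or answering, with a random result. The question ends after a bounded number of moves.

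The requester designates at least one *intended* move in each situation. For example, he may intend a hint to be opened exactly when confidence is below a threshold. A *plan* is a rule for choosing moves on one question. It is intended if it uses only intended moves.

The one-question scores with the right incentives form the set
$$
\mathcal C=\{g\in\mathbb R^\Omega:\text{ from every situation, every intended plan maximizes }\mathbb E\,g(a)\}.
$$
This is a closed convex cone containing all constant functions. Theorems 1 and 2 use nothing else about the setting. Let $\mathcal L=\mathcal C-\mathcal C$ be its linear span. For a signed measure $\mu$, write $\mu(g)=\sum_a\mu(a)g(a)$.

### 3.2 Model Assumption

**Assumption 1.**

- (A) Among $N\ge G$ questions, $G$ gold standard questions are placed uniformly at random.
- (B) Workers maximize expected payment.
- (C) Situations are drawn, and evolve, independently across questions, with the probabilities that the worker believes.

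The *law* of a worker is the distribution of $a$ when she draws her initial situation and follows an intended plan. Let $\mathcal W$ be the convex set of all such laws.

### 3.3 Payment Mechanism

After rescaling the minimum and maximum payments, a mechanism is a function $f:\Omega^G\to[0,1]$. Its value can also be read as the probability of accepting the worker. We write $P^G(f)$ for the expected payment of a worker with law $P$.

The requester specifies nonempty convex sets $\mathcal P$ and $\mathcal Q$ of high-quality and low-quality laws.

## 4 Optimal Screening Mechanism

### 4.1 Design Principles

A *section* of $f$ is a function on $\Omega$ obtained by fixing all arguments but one.

**Definition 1 (Incentive Compatibility).** A mechanism is *ex post incentive compatible* (IC) if all its sections lie in $\mathcal C$.

**Proposition 1.** *Under Assumption 1, if $f$ is IC, intended plans are optimal among all strategies. This includes strategies that interleave questions and use feedback on finished ones. Conversely, suppose that $N=G$, that every state can occur, and that intended plans are optimal after every history with such feedback. Then $f$ is IC.*

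In particular, a low-quality worker gains nothing by imitating a high-quality worker's use of hints.

**Definition 2 (Quality Detection).** A mechanism *separates* $\mathcal P$ from $\mathcal Q$ with error $\alpha$ if $P^G(f)\ge1-\alpha$ for all $P\in\mathcal P$ and $Q^G(f)\le\alpha$ for all $Q\in\mathcal Q$. Let $G_\alpha$ be the least $G$ for which an IC mechanism does so, and let $G^*=G_{1/3}$.

**Definition 3 (Screening Index).**
$$
S=\max_{h,v\in\mathbb R^\Omega}\Big\{\inf_{P\in\mathcal P}P(h-v)-\sup_{Q\in\mathcal Q}Q(h+v)\ :\ h\pm v\in\mathcal C,\quad h^2\le v\le1\Big\}.\tag{1}
$$

Here $h$ is a score and $v$ is an allowance for its variance. The score must keep the right incentives when the allowance is added or subtracted.

The maximum exists because the feasible set is compact. Taking $h=v=0$ gives $S\ge0$, and $\pm h-v\le1/4$ gives $S\le1/2$. For two laws and no incentive constraint, meaning $\mathcal C=\mathbb R^\Omega$, pointwise maximization gives
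$$
S=\sum_a\frac{(P(a)-Q(a))^2}{4(P(a)+Q(a))}.\tag{2}
$$
This is the squared Hellinger distance up to a constant factor.

### 4.2 Proposed Payment Mechanism

Let $\varepsilon_0\in(0,1/8]$ be the absolute constant from Lemma 1 in Appendix B, and let $i=\sqrt{-1}$.

---

**Algorithm 1: Complex multiplicative mechanism**

**Inputs:**

1. An optimal pair $(h,v)$ for (1), and $\varepsilon=\varepsilon_0$.
2. The pass mark $c=\frac12\big[\inf_{\mathcal P}P(h-v)+\sup_{\mathcal Q}Q(h+v)\big]$.
3. The states $a_1,\dots,a_G$ of the gold standard questions.

**Payment:**
$$
f(a_1,\dots,a_G)=\frac12+\frac1\pi\int_0^1\frac{(1-t)^2}{t}\operatorname{Im}\Big[e^{-i\varepsilon Gct}\prod_{j=1}^G\big(1+i\varepsilon t\,h(a_j)-\varepsilon^2t^2v(a_j)\big)\Big]dt.\tag{3}
$$

---

If each factor in (3) were $e^{i\varepsilon t h(a_j)}$, the payment would be a smoothed pass mark on the total score, which is generally not IC. The factors we use are affine in $h(a_j)$ and $v(a_j)$. Every section is therefore a combination of $1$, $h+v$ and $h-v$. The main work is to prove that the last two coefficients are positive and that the payment stays in $[0,1]$, for every $G$ and every outcome.

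**Theorem 1.** *For every $G$, the mechanism of Algorithm 1 is IC and takes values in $[0,1]$. If $S>0$, it separates $\mathcal P$ from $\mathcal Q$ with error at most $12/(\varepsilon_0GS)$. The same bound holds when the worker's law varies within her class from question to question.*

**Corollary 1.** *If $S>0$ and $0<\alpha\le1/3$, then $G_\alpha=O(\log(1/\alpha)/S)$, with an absolute constant.*

**Remark 1.** Suppose some score $g_0\in\mathcal C$ with values in $[0,1]$ makes every unintended move strictly worse. Then $(1-\xi)f+\frac{\xi}{G}\sum_jg_0(a_j)$ gives strict incentives for any $\xi\in(0,1)$, and its error exceeds that of $f$ by at most $\xi$.

### 4.3 No Better Compatible Mechanism

For signed measures, write $A\succeq B$ if $A(g)\ge B(g)$ for all $g\in\mathcal C$. This forces equal total mass. For real $p,q$, define
$$
\Lambda(p,q)=\max_{h^2\le v\le1}\big[p(h-v)-q(h+v)\big].
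$$

**Proposition 2.** *The index $S$ is the infimum of $\sum_a\Lambda(P'(a),Q'(a))$ over all signed measures $P',Q'$ such that $P'\succeq P$ and $Q\succeq Q'$ for some $P\in\mathcal P$ and $Q\in\mathcal Q$.*

Thus $S$ is small exactly when something at least as good as a high-quality worker resembles something at most as good as a low-quality worker. This obstructs every IC mechanism.

**Theorem 2.** *In every setting, and for all nonempty convex $\mathcal P$ and $\mathcal Q$,*
$$
\frac1{42\,S}\le G^*\le\frac{37}{\varepsilon_0S}.
$$
*In particular, IC detection is possible if and only if $S>0$.*

Earlier papers require intended behaviour to be optimal only in expectation over the other questions. To cover this notion, let $g_A(a)$ be the sum over $j$ of the expected payment when $a_j=a$ and the other states are independent with law $A$. Call $f$ *weakly IC* if $g_A\in\mathcal C$ for all $A\in\mathcal W$.

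The earlier notion implies this one for any $N\ge G$. Indeed, when the other questions have law $A$, the expected payment as a function of any one question's state lies in $\mathcal C$. These $N$ functions sum to $g_A$ plus a constant.

Now fix a law $Q$ and a signed measure $\delta$ of mass zero. Define
$$
V(g)=\max\{\operatorname{Var}_{Q'}(g):Q'\text{ a probability law with }Q'=Q\text{ on }\mathcal L\},\qquad
I=\sup_{\substack{g\in\mathcal C\\ \delta(g)>0}}\frac{\delta(g)^2}{V(g)}.
$$

**Theorem 3.** *Fix a setting and $\alpha\in(0,1/2)$. Let $Q$ lie in the interior of $\mathcal W$, relative to the simplex on $\Omega$. Suppose $\delta(g)>0$ for some $g\in\mathcal C$. Then $0<I<\infty$, and for separating $Q+\Delta\delta$ from $Q$,*
$$
G_\alpha=(1+o(1))\,\frac{4\,[\Phi^{-1}(1-\alpha)]^2}{I\Delta^2}\qquad(\Delta\downarrow0),
$$
*where $\Phi$ is the standard normal distribution function. The same formula holds if weakly IC mechanisms are allowed. It is attained by payments of the form (3) with suitable $h,v,c,\varepsilon$.*

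So $I$ replaces Fisher information. The variance that matters is the largest one among all laws that the incentive constraints cannot distinguish from $Q$.

## 5 Case Studies

### 5.1 Hybrid-stage Setting

Consider binary questions and a hint that is a fixed symmetric signal about the answer. A worker with unaided confidence $p\in[1/2,1]$ expects accuracy $q(p)$ after the hint. The function $q$ is convex and $q(1)=1$.

As in the threshold rule of Han et al., she should answer directly if $p>\theta$ and open the hint if $p<\theta$, where $\theta\in(1/2,1)$. Both moves are intended at $p=\theta$, and she should always give the more probable answer. Assume $q_0=q(\theta)<1$. In the order $(\mathbb D_+,\mathbb D_-,\mathbb H_+,\mathbb H_-)$, set
$$
X=(1-\theta,-\theta,0,0),\qquad Y=(0,0,1-q_0,-q_0).
$$

**Proposition 3.** *In this setting:*

- *(A) $\mathcal C=\{b_0+b_1X+b_2Y:\ 0\le b_2(1-q_0)\le b_1(1-\theta)\}$.*
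- *(B) Under any IC mechanism, $Q^G(f)$ depends on $Q$ only through $x=Q(X)$ and $y=Q(Y)$.*
- *(C) For $Q\in\mathcal W$, $V(b_1X+b_2Y)$ is the maximum over $w\in\{x/(1-\theta),\ 1+y/q_0\}$ of*
$$
b_1^2\big[(1-2\theta)x+\theta(1-\theta)w\big]+b_2^2\big[(1-2q_0)y+q_0(1-q_0)(1-w)\big]-(b_1x+b_2y)^2.
$$

A law on four states has three coordinates: $x$, $y$ and the frequency of hint use. Part (B) says that an IC mechanism cannot respond to the third when the first two are fixed. Hint counts may still be used to weight labels, as in the experiments of Han et al., provided that workers have no stake in those weights.

### 5.2 Multi-level Hints

Call $f$ a *sum of multiplicative mechanisms* if
$$
f(a_1,\dots,a_G)=\sum_r\prod_{j=1}^Ge_{rj}(a_j),\qquad e_{rj}\in\mathcal L,\quad e_{rj}\ge0,
$$
with finitely many terms. This class contains all nonnegative combinations of IC multiplicative mechanisms. It also contains every rule that awards independent lottery tickets with probabilities $g_j(a_j)$, where $g_j\in\mathcal C$, and pays an arbitrary function of the tickets.

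**Theorem 4.**

- *(A) In every setting with $S>0$, some IC sum of multiplicative mechanisms separates $\mathcal P$ from $\mathcal Q$ with error $1/3$ using $\lceil12/S^2\rceil$ questions.*
- *(B) For every integer $k\ge5$ and $\eta=2^{-k}$, there is a setting with $2k+1$ hint levels, and two workers, for which $G^*=\Theta(\eta^{-2})$. Every sum of multiplicative mechanisms with values in $[0,1]$ that separates them with error $1/3$ has $G\ge\eta^{-4}/1080$.*

The setting in (B) is constructed for this purpose. Its two workers have accuracies $1/2$ and $1/2+\eta$, so order $\eta^{-2}$ questions are needed even without incentives. In this example, incentive compatibility costs only a constant factor, while nonnegative multipliers square the number of questions.

## 6 Conclusions

A one-question convex program determines, up to absolute constants, how many gold questions are needed for ex post incentive-compatible worker detection. Complex multipliers attain this number in every finite setting, whereas nonnegative multipliers can need its square.

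We have not optimized $\varepsilon_0$ or tested the mechanism with human workers, and the model has no effort costs. For weakly IC mechanisms, the lower bound is proved only in the regime of Theorem 3. The optimal error exponent for a fixed pair of workers remains open.

## Appendix A: Proof of Proposition 1

It suffices to prove optimality for each fixed choice of gold positions. At any history, let $\pi_j$ be the law of $a_j$ if an intended plan is followed from then on. It is a point mass if $a_j$ has been revealed. Continuing as intended is worth $(\pi_1\otimes\dots\otimes\pi_G)(f)$.

Suppose the worker makes one arbitrary move on question $j$ and then continues as intended. This replaces $\pi_j$ by the law $\pi_j'$ of another plan. The average $g$ of the sections in coordinate $j$, taken under the other laws, lies in $\mathcal C$. Hence $\pi_j'(g)\le\pi_j(g)$, with equality for an intended move. Revealing a state leaves the value unchanged in expectation. Backward induction on the bounded number of moves proves optimality.

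For the converse, consider the histories in which every question except $j$ is finished and revealed. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Define
$$
\kappa(x)=\frac1\pi\int_0^1(1-t)^2\cos(tx)\,dt=\frac{2(x-\sin x)}{\pi x^3}.
$$
The ratio $(x-\sin x)/x^3$ is at least $1/6-x^2/120$ for $|x|\le2$, and at least $1/(2x^2)$ for $|x|\ge2$. It is always at most $2/x^2$. Therefore
$$
\frac1{3\pi(1+x^2)}\le\kappa(x)\le\frac4{\pi x^2}.\tag{4}
$$
So $\kappa$ is a probability density, with characteristic function $(1-|t|)_+^2$. Let $F$ be its distribution function, and let $D=d/dx$.

**Lemma 1 (Positivity).** *There is an absolute constant $\varepsilon_0\in(0,1/8]$ with the following property. Let $0<\gamma\le1$ and $\varepsilon=\varepsilon_0\gamma$. Take any $n\ge0$ real pairs $(h_j,v_j)$ with $h_j^2\le(2-\gamma)v_j$ and $v_j\le1$. Put*
$$
U=\prod_{j=1}^n(1+\varepsilon h_jD+\varepsilon^2v_jD^2)\,F,\qquad m=\varepsilon\sum_jh_j,\qquad s=\varepsilon^2\sum_j\big(v_j-h_j^2/2\big).
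$$
*Let $M$ be the density of $K+Z$, where $K\sim\kappa$ and $Z\sim\mathcal N(0,2s)$ are independent. Then for all real $x$ and all $|\tau|\le\varepsilon$,*
$$
\tfrac12M(x+m+\tau)\le U'(x)+\tau U''(x)\le\tfrac32M(x+m+\tau).\tag{5}
$$

*Proof.* Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\varepsilon_0$.

*Step 1: expand the product.* For complex $|z|\le2$, put $\zeta_j=i\varepsilon h_jz-\varepsilon^2v_jz^2$. Then $|\zeta_j|\le2\varepsilon\sqrt{v_j}\,|z|\le1/2$. From $\log(1+\zeta)=\zeta-\zeta^2/2+O(|\zeta|^3)$ we get
$$
\log(1+\zeta_j)=i\varepsilon h_jz-\varepsilon^2(v_j-h_j^2/2)z^2+O(\varepsilon^3v_j|z|^3).
$$
Since $v_j-h_j^2/2\ge\gamma v_j/2$, we have $s\ge0$ and $\varepsilon^3\sum_jv_j\le2\varepsilon_0s$. Also, $\log(1+i\tau z)=i\tau z+O(\varepsilon_0|z|^2)$. Hence
$$
(1+i\tau z)\prod_j(1+\zeta_j)=e^{i(m+\tau)z-sz^2+r(z)},\qquad|r(z)|\lesssim\varepsilon_0(|z|^2+s|z|^3),
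$$
where $r$ is analytic for $|z|<2$.

Put $y=x+m+\tau$, $b(z)=e^{-sz^2}(e^{r(z)}-1)$ and $w(t)=(1-t)^2b(t)$. Applying the differential operators under the integral that defines $\kappa$ gives
$$
U'(x)+\tau U''(x)=M(y)+\frac1\pi\operatorname{Re}\int_0^1w(t)e^{ity}\,dt.\tag{6}
$$

*Step 2: bound the error.* Let $0<t\le1$ and $|z-t|\le t/4$. Then $|z|\le5t/4$ and $\operatorname{Re}z^2\ge7t^2/16$. If $\varepsilon_0$ is small enough, then $|r(z)|\le1+3st^2/16$. Using $|e^r-1|\le|r|e^{|r|}$, we obtain
$$
|b(z)|\lesssim\varepsilon_0t^2(1+st)e^{-st^2/4}.
$$
Cauchy's estimates on this disc give
$$
|b^{(l)}(t)|\lesssim\varepsilon_0t^{2-l}(1+st)e^{-st^2/4}\qquad(l=0,1,2).
$$
It follows that
$$
\int_0^1|w|\lesssim\varepsilon_0\int_0^1(t^2+st^3)e^{-st^2/4}dt\lesssim\frac{\varepsilon_0}{1+s},\qquad
\int_0^1|w''|\lesssim\varepsilon_0\int_0^1(1+st)e^{-st^2/4}dt\lesssim\varepsilon_0.
$$
Both $w$ and $w'$ vanish at $0$ and at $1$. Bounding the integral directly, and also after two integrations by parts, yields
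$$
\Big|\int_0^1w(t)e^{ity}dt\Big|\lesssim\varepsilon_0\min\Big\{\frac1{1+s},\frac1{y^2}\Big\}\lesssim\frac{\varepsilon_0}{1+2s+y^2}.
$$

*Step 3: bound the main term.* By (4) and Jensen's inequality,
$$
M(y)=\mathbb E\,\kappa(y-Z)\ge\frac1{3\pi\,\mathbb E[1+(y-Z)^2]}=\frac1{3\pi(1+2s+y^2)}.
$$
For a sufficiently small absolute $\varepsilon_0$, the last term of (6) is therefore at most $M(y)/2$ in absolute value. ∎

**Lemma 2.** *Suppose $h\pm v\in\mathcal C$, $h^2\le(2-\gamma)v$, $v\le1$ and $\varepsilon=\varepsilon_0\gamma$, where $0<\gamma\le1$. For any real $c$, the payment (3) is IC and lies in $[0,1]$. If the states are independent with laws $P_j$, its expectation is $U(-\varepsilon Gc)$, where $U$ is built from the pairs $(P_j(h),P_j(v))$. This $U$ is a distribution function.*

*Proof.* Every $U$ in Lemma 1 is increasing, by (5) with $\tau=0$. The difference $U-F$ is a finite linear combination of $\kappa$ and its derivatives. These vanish at infinity by the Riemann–Lebesgue lemma. So $U$ is a distribution function.

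Put $x_0=-\varepsilon Gc$. Since
$$
F(x)=\frac12+\frac1\pi\int_0^1\frac{(1-t)^2}{t}\operatorname{Im}e^{itx}\,dt,
$$
the payment (3) equals $U(x_0)$ for the pairs $(h(a_j),v(a_j))$. It therefore lies in $[0,1]$.

Fix all states except the $j$th, and let $\tilde U$ be built from the other $G-1$ pairs. With $\tilde U$ and its derivatives evaluated at $x_0$, the section is
$$
\tilde U+\varepsilon\tilde U'h+\varepsilon^2\tilde U''v=\tilde U+\frac\varepsilon2(\tilde U'+\varepsilon\tilde U'')(h+v)+\frac\varepsilon2(\tilde U'-\varepsilon\tilde U'')(h-v).
$$
Both coefficients are positive by (5), so the section lies in $\mathcal C$.

Finally, $U(x_0)$ is affine in each pair, so taking expectations replaces each pair by its mean. The means satisfy the hypotheses of Lemma 1 because $P_j(h)^2\le P_j(h^2)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\gamma=1$. It remains to bound the error.

Suppose all $P_j\in\mathcal P$. The choice of $c$ gives $P_j(h)\ge c+S/2+P_j(v)$. Hence
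$$
y:=m-\varepsilon Gc\ge\varepsilon GS/2+\varepsilon\sum_jP_j(v),\qquad\text{and so}\qquad s\le\varepsilon y.
$$
By (5), (4) and Chebyshev's inequality,
$$
1-\mathbb Ef\le\tfrac32\Pr(K+Z>y)\le\frac32\Big(\frac8{\pi y}+\frac{8s}{y^2}\Big)\le\frac6y\le\frac{12}{\varepsilon_0GS}.
$$
For laws $Q_j\in\mathcal Q$ we have $Q_j(h)\le c-S/2-Q_j(v)$, and the same argument applies to the lower tail. ∎

*Proof of Corollary 1.* Take an odd number $r$ of blocks, each with $\lceil36/(\varepsilon_0S)\rceil$ questions. Give each block an independent ticket with probability (3), and pay the probability that a majority of tickets are won. This payment is affine and nondecreasing in each block's payment, so it is IC. Each block errs with probability at most $1/3$. Hoeffding's inequality bounds the total error by $e^{-r/18}$. ∎

## Appendix C: Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* The admissible pairs $(P',Q')$ form a convex set. The set $\{(h,v):h^2\le v\le1\}$ is compact and convex. Consider the bilinear function $P'(h-v)-Q'(h+v)$.

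If $h\pm v\in\mathcal C$, its infimum over $(P',Q')$ is the objective in (1). Otherwise the infimum is $-\infty$. Indeed, any $g\notin\mathcal C$ has a separating $\mu\succeq0$ with $\mu(g)<0$, and we may add any positive multiple of $\mu$ to $P'$ or subtract it from $Q'$.

Sion's minimax theorem lets us exchange the maximum and the infimum. The inner maximum is then $\sum_a\Lambda(P'(a),Q'(a))$. ∎

**Lemma 3.** *If $f$ is IC and $A\succeq B$ are probability laws, then $A^G(f)\ge B^G(f)$.*

*Proof.* Replace $B$ by $A$ one coordinate at a time. Each change equals $(A-B)(g)$ for an average $g$ of sections, and $g\in\mathcal C$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $S\le1/2$.

For the lower bound, let $f$ be IC with error $1/3$. Take $P,Q,P',Q'$ as in Proposition 2, and put $\sigma=\sum_a\Lambda(P'(a),Q'(a))$. We use three facts about $\Lambda$.

1. $\Lambda(p,q)\ge2\max\{0,-p,-q\}$. To see this, take $(h,v)=(0,0)$ or $(\pm1,1)$.
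2. $\Lambda(p+r,q+r)\le\Lambda(p,q)$ for $r\ge0$, because $v\ge0$.
3. $\Lambda(p,q)\ge(\sqrt p-\sqrt q)^2/4$ for $p,q\ge0$. When $p+q>0$, take $h=(p-q)/(2(p+q))$ and $v=h^2$.

Let $R(a)=\max\{0,-P'(a),-Q'(a)\}$. By fact 1, its total mass $\rho$ is at most $\sigma/2$. Define the probability laws
$$
\hat P=\frac{P'+R}{1+\rho},\qquad\hat Q=\frac{Q'+R}{1+\rho}.
$$
Facts 2 and 3 give $H^2(\hat P,\hat Q):=\sum_a\big(\sqrt{\hat P(a)}-\sqrt{\hat Q(a)}\big)^2\le4\sigma$. Total variation distance is at most $H$, and $H^2$ is subadditive over products. Therefore
$$
\hat P^G(f)-\hat Q^G(f)\le2\sqrt{G\sigma}.
$$

Now $\hat P\succeq(P+R)/(1+\rho)$, and the latter law is within total variation $\rho$ of $P$. Lemma 3 gives $\hat P^G(f)\ge P^G(f)-G\rho$. In the same way, $\hat Q^G(f)\le Q^G(f)+G\rho$. Hence
$$
\tfrac13\le P^G(f)-Q^G(f)\le2\sqrt{G\sigma}+G\sigma.
$$
This forces $G\sigma\ge(\sqrt{4/3}-1)^2>1/42$. Taking the infimum over $\sigma$ gives $GS\ge1/42$. ∎

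## Appendix D: Proof of Theorem 3

The law $Q$ has full support. So $V(g)\ge\operatorname{Var}_Q(g)\ge c_Q(\max g-\min g)^2$ for some $c_Q>0$, which gives $0<I<\infty$. Every IC mechanism is weakly IC. It suffices to prove the upper bound for IC mechanisms and the lower bound for weakly IC ones.

### D.1 Upper bound

Fix $\gamma\in(0,1)$. The function $V$ is continuous, and the relative interior of $\mathcal C$ is dense in $\mathcal C$ and invariant under adding constants. We can therefore choose $g$ in this relative interior with
$$
Q(g)=0,\qquad\delta(g)>0,\qquad\delta(g)^2\ge(1-\gamma)IV(g).
$$
Linear programming duality gives
$$
\min\{Q(u):u\in\mathcal L,\ u\ge g^2\}=\max\{Q'(g^2):Q'\ge0,\ Q'=Q\text{ on }\mathcal L\}=V(g).
$$
The last equality holds because $1,g\in\mathcal L$.

Take a minimizer $u$, and set $h=\lambda g$ and $v=\lambda^2u/(2-\gamma)$. For a small fixed $\lambda>0$, we have $v\le1$ and $h\pm v\in\mathcal C$. Use (3) with $\varepsilon=\varepsilon_0\gamma$, $c=\Delta\delta(h)/2$ and $G=\lceil T/\Delta^2\rceil$, for a fixed $T>0$. This mechanism is IC by Lemma 2.

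For the law $Q+\beta\Delta\delta$, where $\beta\in\{0,1\}$, the expected payment is $\Pr(\Xi\le-\varepsilon Gc)$. Here $\Xi$ has distribution function $U$, and its characteristic function is
$$
(1-|t|)_+^2\Big(1-i\varepsilon\beta\Delta\delta(h)t-\varepsilon^2\big(Q(v)+\beta\Delta\delta(v)\big)t^2\Big)^G.
$$
By Lévy's continuity theorem, $\Xi/\sqrt G$ converges in law to $\mathcal N\big(-\varepsilon\beta\sqrt T\delta(h),\,2\varepsilon^2Q(v)\big)$. The expected payment therefore tends to
$$
\Phi\Big(\big(\beta-\tfrac12\big)\frac{\sqrt T\,\delta(h)}{\sqrt{2Q(v)}}\Big).
$$
Moreover,
$$
\frac{\delta(h)^2}{2Q(v)}=\Big(1-\frac\gamma2\Big)\frac{\delta(g)^2}{V(g)}\ge(1-\gamma)^2I.
$$
So both errors are eventually below $\alpha$ whenever $T>4[\Phi^{-1}(1-\alpha)]^2/((1-\gamma)^2I)$. Let $\gamma\downarrow0$.

### D.2 Lower bound

Let $f$ be weakly IC with error $\alpha$. Since $1-2\alpha\le G\Delta\|\delta\|_1$, we have $G\to\infty$ as $\Delta\to0$.

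*Invariance.* The function $\Psi(A)=A^G(f)$ is a polynomial on the signed measures of mass one. Its derivative in a direction $\mu$ of mass zero is $\mu(g_A)$. If $\mu$ annihilates $\mathcal L$, this derivative vanishes on $\mathcal W$. As $\mathcal W$ has nonempty interior, it vanishes identically. Thus, whenever $A'=A$ on $\mathcal L$, we have $\Psi(A')=\Psi(A)$. Differentiating this identity shows that $g_{A'}-g_A$ is constant.

*A differential inequality.* Put $\psi(t)=\Psi(Q+t\delta)$. Take $t\in[0,\Delta]$ with $\psi(t)\in[\alpha,1-\alpha]$ and $\psi'(t)>0$. For small $\Delta$, the law $A=Q+t\delta$ lies in $\mathcal W$. So $g=g_A$ lies in $\mathcal C$, and $\psi'(t)=\delta(g)$.

Fix $b>0$ such that $Q+\delta/b$ is a probability law. Let $Q'$ attain $V(g)$, and put
$$
A'=(1-bt)Q'+bt(Q+\delta/b).
$$
Then $A'=A$ on $\mathcal L$. Variance is concave in the law, so
$$
\sigma^2:=\operatorname{Var}_{A'}(g)\ge(1-bt)V(g)\ge(1-bt)\,\psi'(t)^2/I.\tag{7}
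$$

Draw the states independently from $A'$, and let $W=\sum_j(g(a_j)-A'(g))/(\sigma\sqrt G)$. By invariance,
$$
\mathbb Ef=\psi(t),\qquad\mathbb E[fW]=\frac{\operatorname{Cov}_{A'}(g_{A'},g)}{\sigma\sqrt G}=\frac\sigma{\sqrt G}.
$$
The standardized summands of $W$ are bounded by a constant depending only on $Q$, by (7) and the lower bound on $V$. The Berry–Esseen theorem in Wasserstein distance (Chen et al., 2011) then says that the expectation of any 1-Lipschitz function of $W$ is within $O(G^{-1/2})$ of its standard normal value.

Let $\phi$ be the standard normal density, and put $z=\Phi^{-1}(1-\psi(t))$. Since $0\le f\le1$,
$$
\mathbb E[fW]\le\mathbb E(W-z)_++z\psi(t)=\phi(z)+O(G^{-1/2}).
$$
Here $\phi(z)=\phi(\Phi^{-1}(\psi(t)))$ is bounded below in terms of $\alpha$. Combining this with (7) gives, uniformly in $f$ and $t$,
$$
(\Phi^{-1}\circ\psi)'(t)\le(1+o(1))\sqrt{GI}.
$$
The inequality is trivial where $\psi'(t)\le0$. Integrate it over a subinterval of $[0,\Delta]$ on which $\psi$ passes from $\alpha$ to $1-\alpha$ and stays between these values. This yields $2\Phi^{-1}(1-\alpha)\le(1+o(1))\Delta\sqrt{GI}$. ∎

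## Appendix E: Proofs for Section 5

### E.1 Proof of Proposition 3

Indifference at $p=\theta$ says that
$$
\theta g(\mathbb D_+)+(1-\theta)g(\mathbb D_-)=q_0g(\mathbb H_+)+(1-q_0)g(\mathbb H_-).
$$
Equivalently, $g=b_0+b_1X+b_2Y$. Giving the more probable answer is optimal exactly when $b_1,b_2\ge0$. The threshold rule is then optimal exactly when
$$
b_1\ge b_2\,\frac{q(p)-q_0}{p-\theta}\qquad\text{for all }p\ne\theta.
$$
By convexity, this slope is largest at $p=1$. This proves (A).

Two laws with the same $(x,y)$ agree on $\mathcal L$. Applying Lemma 3 in both directions gives (B).

For (C), a law with coordinates $(x,y)$ and direct-answer probability $w$ is
$$
\big(\theta w+x,\ \ (1-\theta)w-x,\ \ q_0(1-w)+y,\ \ (1-q_0)(1-w)-y\big).
$$
For $Q\in\mathcal W$ we have $x\ge0$. We also have $y\le0$, since $q$ is nondecreasing for a symmetric signal. The vector above is therefore nonnegative exactly when $x/(1-\theta)\le w\le1+y/q_0$. The variance of $b_1X+b_2Y$ under it is the expression in (C), which is affine in $w$. ∎

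### E.2 Proof of Theorem 4(A)

Let $(h,v)$ be optimal in (1), and put $g=(1+h)/2$. Then $g\in\mathcal C$, $0\le g\le1$, and $\inf_{\mathcal P}P(g)-\sup_{\mathcal Q}Q(g)\ge S/2$.

Award independent tickets with probabilities $g(a_j)$. Pay the probability that the fraction won exceeds the midpoint of this gap. The payment is a sum of products of $g$ and $1-g$. It is affine and nondecreasing in each $g(a_j)$, so it is IC. By Chebyshev's inequality, its error is at most $4/(GS^2)$. ∎

### E.3 Proof of Theorem 4(B)

*The setting.* The worker chooses one hint level $\ell\in\{-k,\dots,k\}$, ordered from no hint to the finest hint, and then answers. The state $(\ell,\pm)$ records the level and whether the answer is correct. Her initial situation specifies the accuracy of her best answer at each level, which is nondecreasing in $\ell$. Questions are open-ended, so accuracy zero is allowed. Giving her best answer is always intended.

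Define a score $x:\Omega\to[-1,1]$ by
$$
x(\ell,+)=\eta\,2^{\max(-\ell,0)},\qquad x(\ell,-)=-\eta\,2^{\max(\ell,0)}.
$$
Both values are nonincreasing in $\ell$. Let $\Gamma_\ell(p)$ be the expectation of $(x,x^2)$ at level $\ell$ with accuracy $p$. As $p$ varies, it traces a chord of the parabola.

For $\ell<\ell'$, the two chords are distinct and their endpoints weakly interlace. They therefore meet in one point $\Gamma_\ell(p)=\Gamma_{\ell'}(p')$. Comparing first coordinates gives $p\le p'$. There are two kinds of initial situation.

1. For each pair $\ell<\ell'$, with $p,p'$ as above, the accuracy is $0$ below $\ell$, is $p$ on $[\ell,\ell')$, and is $p'$ from $\ell'$ on. Levels $\ell$ and $\ell'$ are both intended.
2. For each $p\in[0,1]$, the accuracy is $0$ below level $0$ and is $p$ from level $0$ on. Level $0$ is intended. Let $W_p$ be the resulting law.

The two workers are $P=W_{1/2+\eta}$ and $Q=W_{1/2}$.

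*Step 1: $x\pm x^2/2\in\mathcal C$.* Both scores are increasing functions of $x$ on $[-1,1]$. So correct answers pay more than wrong ones, and at equal accuracy a lower level pays at least as much.

A level with accuracy zero pays at most the value at $x=-\eta$. The lowest intended level $\ell$ pays at least this value. Indeed, if $\ell\le0$, its worst outcome has $x=-\eta$, and if $\ell>0$, its accuracy is $1$.

Finally, two intended levels pay equally, because they give the same expectation of $(x,x^2)$.

*Step 2: $\mathcal L=\operatorname{span}\{1,x,x^2\}$.* Step 1 gives one inclusion. For the other, let $g\in\mathcal C$. Its expectation is an affine function on each chord. By the situations of the first kind, these functions agree where chords meet.

The chords $\Gamma_{-k},\Gamma_0,\Gamma_k$ meet pairwise at $(-\eta,\eta^2)$, $(\eta,\eta^2)$ and $(0,\eta)$. These points are not collinear. So one affine function on the plane agrees with the expectation of $g$ at these points, and hence on all three chords.

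Each chord with $-k<\ell<0$ contains $(-\eta,\eta^2)$ and meets $\Gamma_k$ at a different point, so the agreement extends to it. The case $0<\ell<k$ is symmetric. Thus $g$ is affine in $(x,x^2)$.

*Step 3: $G^*=\Theta(\eta^{-2})$.* The pair $h=x/2$, $v=x^2/4$ is feasible in (1) and has value $\eta^2/2$. Dropping the incentive constraint and using (2) gives $S\le\eta^2$. Now apply Theorem 2.

*Step 4: one nonnegative factor.* Let $e=b_0+b_1x+b_2x^2$ be nonnegative on $\Omega$. Put $E(u)=b_0+b_2u^2$, $A=E(\eta)$ and $B=E(1)$. For each $u\in\{\eta,2\eta,4\eta,\dots,1\}$, both $u$ and $-u$ are values of $x$, so $E(u)\ge|b_1|u$. In particular, $A,B\ge0$. Interpolating linearly in $u^2$ gives $E(u)\le A+u^2B$.

We claim that $|b_1|\le3\sqrt{AB}$.

- If $A\le\eta^2B$, then $|b_1|\le A/\eta\le\sqrt{AB}$.
- If $A\ge B$, then $|b_1|\le B\le\sqrt{AB}$.
- Otherwise, choose a grid point $u\in[\sqrt{A/B},\,2\sqrt{A/B}]$. Then $|b_1|\le A/u+uB\le3\sqrt{AB}$.

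Write $\bar e(p)=W_p(e)=A+b_1\eta(2p-1)$. For $p\in[1/2,3/4]$ we have $\bar e(p)\ge A/2$. Let $R$ be uniform on the two states with $x=\pm1$, so that $R(e)=B$. On this interval,
$$
\bar e'(p)^2=4b_1^2\eta^2\le72\,\eta^2\,\bar e(p)\,R(e).\tag{8}
$$

*Step 5: sums of products.* Consider $m(p)=\prod_j\bar e_j(p)$ on $[1/2,3/4]$. Each factor is either positive throughout or identically zero. If all are positive, (8) gives
$$
m''=m\Big[\Big(\sum_j\frac{\bar e_j'}{\bar e_j}\Big)^2-\sum_j\Big(\frac{\bar e_j'}{\bar e_j}\Big)^2\Big]\ge-72\eta^2\sum_jR(e_j)\prod_{l\ne j}\bar e_l.
$$
The resulting lower bound on $m''$ is trivial if a factor vanishes.

Sum this bound over the products that make up $f$. For each $j$, the sum on the right becomes the expectation of $f$ when $a_j\sim R$ and the other states have law $W_p$. That expectation is at most $1$. Hence $\psi(p)=W_p^G(f)$ satisfies $\psi''\ge-72\eta^2G$.

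It follows that
$$
\chi(u)=\psi(\tfrac12+u)-\psi(\tfrac12)+36\eta^2Gu^2
$$
is convex on $[0,1/4]$, with $\chi(0)=0$. Since $6\eta\le1/4$, we have $\chi(6\eta)\ge6\chi(\eta)$. If $f$ separates the two workers with error $1/3$, this gives
$$
1+1296\,\eta^4G\ge2+216\,\eta^4G.
$$
Therefore $G\ge\eta^{-4}/1080$. ∎
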